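\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Risk-Constrained Kelly under the True Drawdown Constraint:\\
The Sharp Growth--Security Frontier for Adaptive Betting}
\author{Claude}
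\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the Kelly growth rate a bettor can be sure to keep when, at every date, the conditional probability of ever falling below a fraction $\alpha$ of current wealth must be at most $\beta$. For $0<\beta<\alpha<1$, with arbitrary adaptive strategies allowed, the answer is the fraction
\[
\rho(\alpha,\beta)=\frac{(1-\alpha)(1-\beta)}{\bigl(1-\sqrt{\alpha\beta}\bigr)^2}.
\]
In every overround market with mutually exclusive outcomes and a favorable bet, an explicit strategy meets the constraint, backs exactly the Kelly outcomes, and keeps at least this fraction. An upper bound for all strategies matches it as the edge tends to zero, so the constant is best possible.

In continuous semimartingale markets, $\rho(\alpha,\beta)$ is the exact optimum. It is attained by Kelly betting on the cushion above a floor that rises after gains and falls after losses. The formula contains Kelly betting, the Grossman--Zhou drawdown rule, and fractional Kelly as boundary cases. It shows that fractional Kelly is strictly suboptimal for every such pair $(\alpha,\beta)$, and it gives the exact small-edge loss of the convex surrogate of Busseti, Ryu, and Boyd. We also characterize the families of drawdown constraints for which a constant Kelly fraction is optimal.
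\end{abstract}

\section{Introduction}

Kelly betting \cite{Kelly} maximizes long-run growth but often loses a large part of the bankroll on the way. The standard safeguard is to require that wealth fall below a fraction $\alpha$ of its present value with probability at most $\beta$. The resulting tradeoff between growth and security is usually studied for bets that stay fixed as proportions of wealth. MacLean, Ziemba, and Blazenko \cite{MZB} traced it along the fractional Kelly strategies. In the diffusion model the best such strategy keeps the fraction
\[
\rho_0(\lambda):=\frac{4\lambda}{(1+\lambda)^2},
\qquad
\lambda:=\frac{\log\beta}{\log\alpha}>1,
\]
of the Kelly growth rate; see \cite{Thorp}. Busseti, Ryu, and Boyd \cite{BRB} posed the problem for general fixed bets. Finding it intractable, they replaced the constraint by the sufficient condition $\E R^{-\lambda}\le1$ on the one-period return $R$. For mutually exclusive outcomes, Long \cite{Long} showed that this surrogate preserves the Kelly support and reduced its solution to scalar equations.

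These results leave open what the safeguard itself costs, since a bettor may change the bet as events unfold. We allow all adaptive strategies and impose the original constraint at every date:
\begin{equation}
\label{eq:secure}
\Prob\Bigl(\inf_{r\ge t}W_r<\alpha W_t\Bigm|\F_t\Bigr)\le\beta
\qquad\text{a.s., for all }t.
\end{equation}
For a fixed bet, \eqref{eq:secure} is equivalent to its instance at $t=0$, which is the drawdown constraint of \cite{BRB}. For adaptive strategies the later dates are essential. Without them one could set aside $\alpha$ once, bet the remainder by the Kelly rule, and lose no growth.

The constraint \eqref{eq:secure} is not convex and involves the whole future of the strategy. The key observation is that one linear consequence of it is enough. After wealth crosses an interval $[y,y/\alpha]$ upward, it crosses back with probability at most $\beta$. Integrating over $y$ compares the downward and upward movement of a band that wealth drags along with it, and this comparison yields the sharp upper bound. The lower bound comes from a relaxation of the surrogate in which a negative power of wealth need only stay within a constant factor of a martingale.

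The closest earlier results for adaptive strategies concern $\beta=0$, where \eqref{eq:secure} says that wealth never falls below $\alpha$ times its running maximum. In continuous markets the optimal fraction is then $1-\alpha$. This is due to Grossman and Zhou \cite{GZ}, with extensions in \cite{CK,CO} and an almost sure version by Kardaras, Ob{\l}\'oj, and Platen \cite{KOP}. For discrete time see \cite{KN,Hsieh}. Pirvu and \v{Z}itkovi\'c \cite{PZ} maximize growth under value-at-risk limits on the current position, which do not involve future decisions.

Several of our tools have precedents. Our continuous-time construction is a two-sided analogue of the Az\'ema--Yor transform \cite{CEO} used in \cite{CO,KOP}. The band is the classical play operator, whose relation to truncated variation and interval crossings is developed in \cite{LG,Loch}. Floors that move in both directions have been proposed as practical portfolio insurance rules \cite{BK}. The division of our one-period problem into inner and outer scalar equations follows \cite{Long}.

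We prove the following.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=*]
\item In every overround race with a favorable bet, some strategy satisfying \eqref{eq:secure} keeps at least the fraction $\rho(\alpha,\beta)$ of the Kelly growth rate. Its active set is the Kelly prefix at all times (Theorem~\ref{thm:lower}).
\item An explicit upper bound holds for all adaptive strategies. It tends to $\rho(\alpha,\beta)$ as the Kelly returns tend to $1$, uniformly in the number of outcomes and the overround (Theorem~\ref{thm:upper}). The corresponding sharp constant for the surrogate program is the strictly smaller number $\rho_0(\lambda)$ (Corollary~\ref{cor:sharp}).
\item In continuous markets, complete or not, $\rho(\alpha,\beta)$ is the exact almost sure optimum. The optimal strategy is explicit and asymptotically unique (Theorem~\ref{thm:continuous}).
\item When several drawdown depths are constrained together in a continuous market, fractional Kelly is optimal exactly when the most demanding constraints occur at arbitrarily shallow depths (Theorem~\ref{thm:profile}).
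\end{enumerate}

\Cref{sec:model} fixes the model and the constants. \Cref{sec:lower} constructs the strategy, and \cref{sec:upper} proves the converse. \Cref{sec:continuous} treats continuous markets, \cref{sec:boundary} treats the boundary regimes, and \cref{sec:example} gives numerical values.

\section{Model and preliminary observations}
\label{sec:model}

A \emph{race} has outcomes $1,\dots,n$ with probabilities $p_i>0$ and state prices $q_i>0$. Order the likelihood ratios $L_i:=p_i/q_i$ decreasingly. We assume an overround and a favorable bet:
\[
\sum_{i=1}^nq_i>1,\qquad L_1>1.
\]
A \emph{bet} consists of cash $c\ge0$ and stakes $x_i\ge0$ with $c+\sum_ix_i=1$. Its return is $R_i=c+x_i/q_i$, and its active set is $\{i:x_i>0\}$. We consider only bets with all $R_i>0$, and we regard vectors indexed by $i$ as random variables.

The race is repeated, and the outcome of race $t$ is independent of the information $\F_{t-1}$, which may include private randomization. A \emph{strategy} places an $\F_{t-1}$-measurable bet on race $t$. Its wealth starts at $W_0=1$ and is multiplied by the realized return in each race.

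\begin{definition}[Secure strategies]
A strategy is \emph{$(\alpha,\beta)$-secure} if it satisfies \eqref{eq:secure}. The optimal secure growth rate is
\[
G(\alpha,\beta):=\sup\Bigl\{\limsup_{T\to\infty}\tfrac1T\E\log W_T:\ W\text{ is $(\alpha,\beta)$-secure}\Bigr\}.
\]
A date $t$ is \emph{bad} if $\inf_{r\ge t}W_r<\alpha W_t$, and \emph{good} otherwise.
\end{definition}

We recall the Kelly solution in the notation of \cite{Long}. The continuous function $\tau\mapsto\sum_i\min\{q_i,p_i/\tau\}$ exceeds $1$ on $(0,L_n]$, decreases strictly afterwards, and is below $1$ at $\tau=1$. Let $\tau_*\in(L_n,1)$ be the point where it equals $1$, and put
\[
K_i:=\max\{L_i,\tau_*\},\qquad
A_*:=\{i:L_i>\tau_*\},\qquad
g:=\E\log K,\qquad
\Delta:=\frac{L_1}{\tau_*}.
\]
Thus $\min K=\tau_*<1<L_1=\max K$.

\begin{lemma}[Attainable returns]
\label{lem:attain}
We have $\E[1/K]=1$, and every return satisfies $\E[R/K]\le1$. Conversely, suppose that $R=\varphi(K)$ with $\varphi$ positive and strictly increasing, and that $\E[R/K]=1$. Then $R$ is the return of a bet with active set $A_*$.
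\end{lemma}

\begin{proof}
The numbers $p_i/K_i=\min\{q_i,p_i/\tau_*\}$ sum to $1$. They are at most $q_i$, with equality on $A_*$. Hence $\E[R/K]\le c+\sum_ix_i=1$. For the converse take $c=\varphi(\tau_*)$ and $x_i=q_i(R_i-c)$. Then $x_i$ is positive on $A_*$ and zero elsewhere, and $c+\sum_ix_i=c+\E[(R-c)/K]=1$.
\end{proof}

In particular $K$ is a return. By Jensen's inequality it maximizes $\E\log R$, and $g>0$.

Unless stated otherwise, $0<\beta<\alpha<1$. Write $\rho=\rho(\alpha,\beta)$, $h:=\log(1/\alpha)$, and $s:=\sqrt{\alpha\beta}$, and define
\begin{gather*}
\delta:=\frac{\sqrt\alpha-\sqrt\beta}{1-s},\qquad
a:=\frac{\delta}{\sqrt\alpha},\qquad
\pi_+:=1-a\alpha,\qquad
\pi_-:=1-a,\\
u_-:=1+\delta\sqrt\beta,\qquad
u_+:=1+\frac{\delta}{\sqrt\beta},\qquad
\mu:=\frac{u_-u_+}{\rho}.
\end{gather*}
Direct substitution gives
\begin{equation}
\label{eq:constants}
\rho=1-\delta^2,\quad
\pi_+=\frac{1-\alpha}{1-s},\quad
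\pi_-=\sqrt{\frac\beta\alpha}\,\pi_+,\quad
u_-=\frac{1-\beta}{1-s},\quad
u_+=\sqrt{\frac\alpha\beta}\,u_-.
\end{equation}
Hence $0<a<1$, $\mu>1$, and $\pi_+u_-=\pi_-u_+=\rho$. Since $(u_--1)(u_+-1)=1-\rho$, we have $u_-+u_+=\rho(\mu+1)$, and therefore
\begin{equation}
\label{eq:quadratic}
u(u-\rho)-\mu\rho(u-1)=(u-u_-)(u-u_+).
\end{equation}
For $u>1$ let
\[
\chi(u):=(u-1)\Bigl(\frac{u}{u-\rho}\Bigr)^{\mu},
\qquad\text{so that}\qquad
\frac{\chi'(u)}{\chi(u)}=\frac{(u-u_-)(u-u_+)}{u(u-1)(u-\rho)}.
\]
The function $\chi$ decreases on $[u_-,u_+]$ and increases on either side of this interval. Moreover,
\begin{equation}
\label{eq:Gamma}
1<\Gamma:=\frac{\chi(u_-)}{\chi(u_+)}
=\beta\Bigl(\frac{1-\pi_-}{1-\pi_+}\Bigr)^{\mu}=\beta\alpha^{-\mu}.
\end{equation}
In particular $\mu>\lambda$.

\begin{lemma}[Security certificate]
\label{lem:certificate}
Suppose that $W_t^{-\mu}\le\Phi_t\le\Gamma W_t^{-\mu}$ for a supermartingale $\Phi$, either in discrete time or with continuous paths. Then for every $t$ and every $\theta\in(0,1)$,
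\begin{equation}
\label{eq:tail}
\Prob\Bigl(\inf_{r\ge t}W_r<\theta W_t\Bigm|\F_t\Bigr)\le\beta\Bigl(\frac\theta\alpha\Bigr)^{\mu}.
\end{equation}
In particular $W$ is $(\alpha,\beta)$-secure. For $\theta<\alpha$ the bound is smaller than $\theta^\lambda$.
\end{lemma}

\begin{proof}
On the event in question, $\sup_{r\ge t}\Phi_r>(\theta W_t)^{-\mu}$. The maximal inequality for nonnegative supermartingales bounds its conditional probability by $\Phi_t(\theta W_t)^\mu\le\Gamma\theta^\mu$. Now use \eqref{eq:Gamma}, $\beta=\alpha^\lambda$, and $\mu>\lambda$.
\end{proof}

The argument of \cite{BRB} is the same with $(\mu,\Gamma)$ replaced by $(\lambda,1)$.

\begin{lemma}[Comparison of the two constants]
\label{lem:compare}
For $\lambda>1$ and $\alpha\in(0,1)$ we have $\rho(\alpha,\alpha^\lambda)>\rho_0(\lambda)$, and $\rho(\alpha,\alpha^\lambda)\to\rho_0(\lambda)$ as $\alpha\uparrow1$.
\end{lemma}

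\begin{proof}
With $\beta=\alpha^\lambda$ we have $\delta=\sinh((\lambda-1)h/4)/\sinh((\lambda+1)h/4)$. Since $\sinh(x)/x$ increases on $(0,\infty)$, this is less than $(\lambda-1)/(\lambda+1)$, and it tends to that value as $h\downarrow0$. Finally, $\rho=1-\delta^2$.
\end{proof}

\section{A secure strategy on the Kelly support}
\label{sec:lower}

The strategy carries a scalar state $u>1$. It is described by four functions that do not depend on the race. Let $f$ equal $\Gamma$ on $(1,u_-]$, equal $\chi/\chi(u_+)$ on $[u_-,u_+]$, and equal $1$ on $[u_+,\infty)$. Then $f$ is continuous, and both $f$ and $f/\chi$ are nonincreasing. Put
\[
w(u):=\Bigl(\frac{f(u)}{u-1}\Bigr)^{1/\mu},\qquad
y(u):=\frac{u}{w(u)},\qquad
v(u):=\frac1\mu\int_{u_-}^{u}(r-1)\,d\log f(r).
\]
The function $w$ is strictly decreasing, $y$ is an increasing homeomorphism from $(1,\infty)$ onto $(0,\infty)$, and $v$ is bounded.

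\begin{lemma}[Dual convexity]
\label{lem:convex}
Define $H$ on $(0,\infty)$ by
\[
H(y(u)):=\log w(u)+v(u)-\Bigl(1+\frac1\mu\Bigr)u.
\]
Then $\E H(\nu/K)\ge H(\nu)+\rho g$ for every $\nu>0$.
\end{lemma}

\begin{proof}
The definitions of $w$ and $v$ give $(u-1)\,d\log w=dv-du/\mu$. Hence
\[
dH=u\,d\log w-du=-u\,d\log y=-w\,dy.
\]
The derivative of $\nu\mapsto H(\nu)+\rho\log\nu$ at $\nu=y(u)$ is therefore
\[
-w(u)\Bigl(1-\frac\rho u\Bigr)=-\Bigl(\frac{f(u)}{\chi(u)}\Bigr)^{1/\mu},
\]
which is nondecreasing in $u$. Thus $H+\rho\log$ is convex. Apply Jensen's inequality to $\nu/K$, which has mean $\nu$.
\end{proof}

For $\nu>0$, define $u_1,\dots,u_n>1$ by the independent inner equations
\begin{equation}
\label{eq:inner}
y(u_i)=\frac{\nu}{K_i},
\end{equation}
and set
\begin{equation}
\label{eq:return}
\bar u:=\sum_ip_iu_i,\qquad
R_i:=\frac{K_iu_i}{\bar u}=\frac{\nu\,w(u_i)}{\bar u},\qquad
F(\nu):=(\bar u-1)\Bigl(\frac{\bar u}{\nu}\Bigr)^{\mu}.
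\end{equation}

\begin{proposition}[One-step calibration]
\label{prop:step}
For every $u_0>1$, the outer equation $F(\nu)=f(u_0)$ has a smallest positive root. At this root, $R$ is the return of a bet with active set $A_*$, and
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item $\Delta^{-1}\le R_i\le\Delta$ for all $i$;
\item $\sum_ip_iR_i^{-\mu}f(u_i)=f(u_0)$;
\item $\sum_ip_i\bigl(\log R_i+v(u_i)\bigr)\ge v(u_0)+\rho g$.
\end{enumerate}
\end{proposition}

\begin{proof}
For any $\nu$, the number $u_i$ is a strictly decreasing function of $K_i$. The second expression for $R_i$ shows that $R_i$ is a strictly increasing function of $K_i$, and the first shows that $\E[R/K]=1$. Lemma~\ref{lem:attain} provides the bet. Since $R_i/K_i$ decreases in $K_i$, we have $\max R/\min R\le\Delta$. Since $\E[R/K]=\E[1/K]$, we have $\min R\le1\le\max R$. This proves (a).

Because $w(u)^{-\mu}f(u)=u-1$,
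\begin{equation}
\label{eq:F}
\sum_ip_iR_i^{-\mu}f(u_i)=F(\nu).
\end{equation}
As $\nu\downarrow0$, all $u_i\to1$ and $R\to K$, so $F(\nu)\to\Gamma\,\E K^{-\mu}>\Gamma$. As $\nu\to\infty$, the relation $y(u)\sim u^{1+1/\mu}$ gives $u_i\sim(\nu/K_i)^{\mu/(\mu+1)}$, so
\[
F(\nu)\to\bigl(\E K^{-\mu/(\mu+1)}\bigr)^{\mu+1}<1.
\]
Both strict inequalities are Jensen's inequality for the nonconstant variable $1/K$, which has mean $1$. As $F$ is continuous and $1\le f(u_0)\le\Gamma$, a smallest root exists, and (b) follows from \eqref{eq:F}.

For (c), define $\hat u$ by $y(\hat u)=\nu$, so that $w(\hat u)=\hat u/\nu$. By Lemma~\ref{lem:convex},
\begin{align}
\sum_ip_i\bigl(\log R_i+v(u_i)\bigr)
&=\log\frac{\nu}{\bar u}+\E H(\nu/K)+\Bigl(1+\frac1\mu\Bigr)\bar u\notag\\
&\ge\rho g+v(\hat u)+\log\frac{\hat u}{\bar u}+\Bigl(1+\frac1\mu\Bigr)(\bar u-\hat u).
\label{eq:step-growth}
\end{align}
Since $f$ is nonincreasing, $\int_{\hat u}^{u_0}(r-\hat u)\,d\log f(r)\le0$, whichever endpoint is larger. We also have $f(u_0)=(\bar u-1)(\bar u/\nu)^\mu$ and $f(\hat u)=(\hat u-1)(\hat u/\nu)^\mu$. Therefore
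\begin{align*}
v(u_0)-v(\hat u)
&\le\frac{\hat u-1}{\mu}\log\frac{f(u_0)}{f(\hat u)}
=\frac{\hat u-1}{\mu}\log\frac{\bar u-1}{\hat u-1}+\hat u\log\frac{\bar u}{\hat u}+\log\frac{\hat u}{\bar u}\\
&\le\Bigl(1+\frac1\mu\Bigr)(\bar u-\hat u)+\log\frac{\hat u}{\bar u},
\end{align*}
where the last step uses $\log x\le x-1$ twice. Together with \eqref{eq:step-growth}, this is (c).
\end{proof}

The \emph{calibrated strategy} starts in state $u_-$. In state $u_0$ it places the bet of Proposition~\ref{prop:step}, and it moves to state $u_i$ when outcome $i$ occurs.

\begin{theorem}[Universal growth guarantee]
\label{thm:lower}
In every race the calibrated strategy is $(\alpha,\beta)$-secure, satisfies \eqref{eq:tail}, and has active set $A_*$ at every date. There is a constant $C(\alpha,\beta)$ such that
\[
\E\log W_T\ge\rho gT-C(\alpha,\beta)\quad\text{for all }T,
\qquad
\liminf_{T\to\infty}\frac{\log W_T}{T}\ge\rho g\quad\text{a.s.}
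\]
\end{theorem}

\begin{proof}
Let $u^{(t)}$ be the state after race $t$. By Proposition~\ref{prop:step}(b), the process $\Phi_t=W_t^{-\mu}f(u^{(t)})$ is a martingale, so Lemma~\ref{lem:certificate} applies. By (a) and (c), the process $\log W_t+v(u^{(t)})-\rho gt$ is a submartingale with bounded increments. Since $v$ is bounded, the first estimate follows by taking expectations, and the second from the martingale strong law.
\end{proof}

\begin{remark}[Shape of the bet]
On $[u_-,u_+]$ the quantity $w-\rho/y$ is constant. When all the $u_i$ lie in this interval, $R$ is affine in $K$ and the bet is a multiple of the Kelly bet. Outside the interval $f$ is constant and $y=w^{-1}+fw^{-(\mu+1)}$, so \eqref{eq:inner} takes the form of the active-state equation of \cite{Long} with exponent $\mu$. Since $f$ and $v$ do not involve $p$ or $q$, the strategy also applies to a sequence of different races, with $gT$ replaced by the sum of their Kelly rates in the first estimate.
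\end{remark}

For $\lambda>1$, let $G_{\mathrm{sur}}(\lambda)$ be the maximum of $\E\log R$ over bets with $\E R^{-\lambda}\le1$. This is the value of the logarithmic program in \cite{BRB,Long}.

\begin{corollary}[Guarantee for the surrogate program]
\label{cor:surrogate}
In every race, $G_{\mathrm{sur}}(\lambda)\ge\rho_0(\lambda)\,g$.
\end{corollary}

\begin{proof}
The proofs of Lemma~\ref{lem:convex} and Proposition~\ref{prop:step} use only the identity \eqref{eq:quadratic}, the inequalities $0<\rho<1<u_-\le u_+$ and $\mu>1$, and the definition $\Gamma=\chi(u_-)/\chi(u_+)$. These remain valid for $\rho=\rho_0(\lambda)$, $\mu=\lambda$, and $u_-=u_+=2\lambda/(1+\lambda)$. Then $f\equiv1$ and $v\equiv0$, so (b) and (c) give the claim.
\end{proof}

\section{An upper bound for all adaptive strategies}
\label{sec:upper}

Given a strategy, let $X_t:=\log W_t$ and define
\[
b_0:=-h,\qquad
b_t:=\min\bigl\{X_t,\max\{b_{t-1},X_t-h\}\bigr\},\qquad
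m_t:=e^{b_t}.
\]
The \emph{band} $[m_t,m_t/\alpha]$ always contains $W_t$ and moves only when wealth pushes one of its ends. Write $b_t=-h+U_t-D_t$, where $U_t$ and $D_t$ are the total upward and downward movements of $b$. Let $J_T:=b_T-\min_{t\le T}b_t$.

\begin{lemma}[Crossing inequality]
\label{lem:crossing}
Every $(\alpha,\beta)$-secure strategy satisfies $(1-\beta)\,\E U_T\le\E J_T$.
\end{lemma}

\begin{proof}
Suppose that $t$ is good and $b_t>b_{t-1}$. Then $b_t=X_t-h\le X_r$ for all $r\ge t$. Since $b_r\ge\min\{X_r,b_{r-1}\}$, induction gives $b_r\ge b_t$ for all $r\ge t$. The intervals $(b_{t-1},b_t]$ belonging to such dates $t\le T$ are therefore disjoint and lie in $[\min_{t\le T}b_t,\,b_T]$. Hence
\[
\sum_{t=1}^T(U_t-U_{t-1})\one\{t\text{ is good}\}\le J_T.
\]
Each increment $U_t-U_{t-1}$ is $\F_t$-measurable, and $\Prob(t\text{ is good}\mid\F_t)\ge1-\beta$. Taking expectations proves the claim.
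\end{proof}

\begin{theorem}[Growth--security bounds for a race]
\label{thm:upper}
If $\alpha\beta\Delta<1$, then
\[
\frac{(1-\alpha)(1-\beta)}{\bigl(1-\sqrt{\alpha\beta}\bigr)^2}
\ \le\ \frac{G(\alpha,\beta)}{g}\ \le\
L_1\,\frac{(1-\alpha)(1-\beta)}{\bigl(1-\sqrt{\alpha\beta\Delta}\bigr)^2}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound put
\[
\sigma:=\sqrt{\alpha\beta\Delta},\qquad
\tilde a:=\frac{1-\sqrt{\beta\Delta/\alpha}}{1-\sigma},\qquad
\kappa_U:=\frac{1}{L_1(1-\tilde a\alpha)},\qquad
\kappa_D:=\frac{1}{\tau_*(1-\tilde a)}.
\]
Then $1-\tilde a\alpha=(1-\alpha)/(1-\sigma)$ and $1-\tilde a=\sqrt{\beta\Delta/\alpha}\,(1-\tilde a\alpha)>0$. Consequently
\begin{equation}
\label{eq:kappas}
\frac{\kappa_D}{\kappa_U}=\frac\sigma\beta>1,
\qquad
\kappa_U-\beta\kappa_D=\frac{(1-\sigma)^2}{L_1(1-\alpha)}.
\end{equation}

Fix a secure strategy and a date $t\ge1$. Let $R$ and $K$ be the realized returns of the strategy and of the Kelly bet in race $t$. Put $z=W_{t-1}/m_{t-1}$ and $z'=W_t/m_t$. Then $z'$ is the point of $[1,1/\alpha]$ nearest to $zR$, and $b_t-b_{t-1}=\log(zR/z')$. The number $\gamma:=(z-\tilde a)K$ satisfies $\alpha\kappa_U\le1/\gamma\le\kappa_D$. We claim that
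\begin{equation}
\label{eq:overshoot}
\kappa_U(U_t-U_{t-1})-\kappa_D(D_t-D_{t-1})\le\frac{zR-z'}{\gamma}.
\end{equation}
If $zR>1/\alpha$, the left side is $\kappa_U\log(\alpha zR)\le\alpha\kappa_U(zR-z')$. If $zR<1$, it is $\kappa_D\log(zR)\le\kappa_D(zR-z')$, and now $zR-z'<0$. In the remaining case both sides vanish. This proves the claim.

Adding $\log(z'-\tilde a)\le\log\gamma+(z'-\tilde a)/\gamma-1$ to \eqref{eq:overshoot} gives
\begin{equation}
\label{eq:onestep}
\kappa_U(U_t-U_{t-1})-\kappa_D(D_t-D_{t-1})+\log\frac{z'-\tilde a}{z-\tilde a}
\le\xi_t:=\log K+\frac{zR-\tilde a}{(z-\tilde a)K}-1.
\end{equation}
The $\xi_t$ are uniformly bounded because $0<R\le\max_i1/q_i$. By Lemma~\ref{lem:attain}, $\E[\xi_t\mid\F_{t-1}]\le g$. Let $M$ be the martingale with increments $\xi_t-\E[\xi_t\mid\F_{t-1}]$. Doob's inequality gives $\E\max_{t\le T}|M_t|=O(\sqrt T)$.

Let $j$ minimize $b$ on $\{0,\dots,T\}$, and sum the pathwise inequality \eqref{eq:onestep} over $j<t\le T$. The logarithms telescope to a bounded quantity, and $D_T-D_j=U_T-U_j-J_T$. Since $U_T-U_j\le U_T$ and $\kappa_D>\kappa_U$,
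\[
\kappa_DJ_T-(\kappa_D-\kappa_U)U_T\le gT+2\max_{t\le T}|M_t|+O(1).
\]
For fixed $T$ the variables $0\le J_T\le U_T$ are bounded. Taking expectations and applying Lemma~\ref{lem:crossing}, we obtain
\[
\frac{\kappa_U-\beta\kappa_D}{1-\beta}\,\E J_T\le gT+O(\sqrt T).
\]
Finally $\log W_T\le b_T+h=b_T-b_0\le J_T$, and \eqref{eq:kappas} completes the proof.
\end{proof}

Let $G_{\mathrm{fix}}(\alpha,\beta)$ be the supremum of $\E\log R$ over secure fixed bets. This is the value of the original fixed-bet problem, without the surrogate.

\begin{corollary}[Sharp constants]
\label{cor:sharp}
Let $\lambda=\log\beta/\log\alpha$. With infima taken over all races,
\[
\inf\frac{G(\alpha,\beta)}{g}=\rho(\alpha,\beta)
\ >\ \rho_0(\lambda)=\inf\frac{G_{\mathrm{sur}}(\lambda)}{g}=\inf\frac{G_{\mathrm{fix}}(\alpha,\beta)}{g}.
\]
The first two ratios converge to their infima along every sequence of races with $\Delta\to1$. The third does so if, in addition, $\min_ip_i$ stays bounded away from zero.
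\end{corollary}

\begin{proof}
Such sequences exist: take $p=(\frac12,\frac12)$ and $q=(\frac12-\varepsilon,\frac34)$ with $\varepsilon\downarrow0$. Since $1<L_1<\Delta$, the statements about $G$ follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. The strict inequality is Lemma~\ref{lem:compare}.

A fixed bet with $\E R^{-\lambda}\le1$ makes $W^{-\lambda}$ a supermartingale, so it is $(\theta,\theta^\lambda)$-secure for every $\theta\in(0,1)$. Hence $G_{\mathrm{sur}}\le G_{\mathrm{fix}}$, and $\limsup G_{\mathrm{sur}}/g\le\rho(\theta,\theta^\lambda)$ as $\Delta\to1$. Letting $\theta\uparrow1$ and using Corollary~\ref{cor:surrogate} proves the statements about $G_{\mathrm{sur}}$.

It remains to bound $G_{\mathrm{fix}}$ from above. Consider secure fixed bets with $\E\log R>0$. They satisfy
\[
\E\bigl[R/K-1-\log(R/K)\bigr]\le g\le\log\Delta.
\]
If $\Delta\to1$ and $\min_ip_i$ is bounded below, then $\max_i|R_i-1|\to0$ uniformly over these bets. Fix $\lambda'\in(1,\lambda)$ and suppose that $\E R^{-\lambda'}>1$. Then $\E R^{-\eta}=1$ for some $\eta\in(0,\lambda')$. The martingale $W^{-\eta}$, stopped when $W$ first falls below $\alpha$, is bounded, and it tends to zero if it is never stopped. Therefore
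\[
1\le\beta(\alpha\min R)^{-\eta}\le\beta(\alpha\min R)^{-\lambda'}.
\]
The right side tends to $\alpha^{\lambda-\lambda'}<1$, so this is eventually impossible. Thus $G_{\mathrm{fix}}(\alpha,\beta)\le G_{\mathrm{sur}}(\lambda')$ eventually. Now let $\lambda'\uparrow\lambda$.
\end{proof}

\section{Continuous markets: the exact frontier}
\label{sec:continuous}

We use the setting of \cite{KOP}. The filtration satisfies the usual conditions, and the discounted prices $S$ form a continuous semimartingale of any finite dimension. A \emph{wealth process} is a strictly positive process $W=1+\int\vartheta\,dS$, with $\vartheta$ predictable and $S$-integrable. We assume that there is a wealth process $Z$, the Kelly portfolio, such that $W/Z$ is a local martingale for every wealth process $W$, and that $Z_t\to\infty$ a.s. Security and good dates are defined as before. In this section $O(1)$ denotes a term that is almost surely bounded in $t$.

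Write $1/Z=\mathcal E(N)$, the stochastic exponential of a continuous local martingale $N$. Then $\log Z=-N+\langle N\rangle/2$. Since $Z_t\to\infty$, we have $\langle N\rangle_\infty=\infty$, and the strong law for continuous local martingales gives
\begin{equation}
\label{eq:slln}
\log Z_t\sim\tfrac12\langle N\rangle_t,
\qquad
\int_0^t\phi\,dN=o(\log Z_t)\quad\text{for bounded predictable }\phi.
\end{equation}

The band is now defined by the two-sided Skorokhod map \cite{Harrison,KLRS}. For a continuous path $X$ with $X_0=0$ and a width $h>0$, there is a unique pair $U,D$ of continuous nondecreasing functions, null at zero, with the following properties. The function $b=-h+U-D$ satisfies $X-h\le b\le X$, the measure $dU$ is carried by $\{b=X-h\}$, and $dD$ is carried by $\{b=X\}$. The map is nonanticipating. We apply it to $X=\log W$ and again put $m=e^b$.

\begin{lemma}[Almost sure crossing inequality]
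\label{lem:crossing-cont}
If $W$ is $(\alpha,\beta)$-secure, then $D_t\le(\beta+\varepsilon)U_t+O(1)$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
First, \eqref{eq:secure} holds at every stopping time $T$, on $\{T<\infty\}$. This is immediate when $T$ takes countably many values. In general, approximate $T$ from above by such times $T'$. If $T$ is bad, then so are the $T'$ close enough to it, and Fatou's lemma applies.

Put $\Lambda_T:=X_T-\inf_{r\ge T}X_r$. Apply \eqref{eq:secure} at $T$ and at the subsequent first passage times below $X_T-h$, $X_T-2h$, and so on. By continuity of $X$,
\begin{equation}
\label{eq:geometric}
\Prob(\Lambda_T>jh\mid\F_T)\le\beta^j,\qquad j\ge0.
\end{equation}

Next we prove a pathwise inequality. Since $b$ decreases only where $b=X$,
\begin{equation}
\label{eq:lazy}
b_r\ge\min\Bigl\{b_t,\min_{[t,r]}X\Bigr\},\qquad t\le r.
\end{equation}
So if $t$ is good and $b_t=X_t-h$, then $b_r\ge b_t$ for all $r\ge t$. Call the closed set of such dates $E$. By uniform continuity of $X-b$, any interval $[t_0,t_1]$ splits into finitely many pieces on each of which $U$ or $D$ is constant. On a piece where $D$ is constant, the $dU$-measure of the part of $E$ in that piece is the Lebesgue measure of its image under $b$. The images from two different pieces share at most one point, and all of them lie in $[\min_{[t_0,t_1]}b,\,b_{t_1}]$. Hence
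\[
\int_{t_0}^{t_1}\one\{t\text{ is good}\}\,dU_t\le b_{t_1}-\min_{[t_0,t_1]}b.
\]
By \eqref{eq:lazy}, $b_{t_0}-\min_{[t_0,t_1]}b\le\Lambda_{t_0}$. Using $dD=dU-db$, we conclude that
\begin{equation}
\label{eq:pathwise}
D_{t_1}-D_{t_0}\le\int_{t_0}^{t_1}\one\{t\text{ is bad}\}\,dU_t+\Lambda_{t_0}.
\end{equation}

Fix $k>0$ and let $T_x:=\inf\{t:U_t\ge x\}$. Let $\zeta_j$ be the increase of $D$ over $[T_{jk},T_{(j+1)k})$, with $\zeta_j=0$ if $T_{jk}=\infty$. It is $\F_{T_{(j+1)k}}$-measurable. On $\{T_{jk}<\infty\}$, a change of variable in \eqref{eq:pathwise} gives
\[
0\le\zeta_j\le\int_{jk}^{(j+1)k}\one\{T_x<\infty,\ T_x\text{ is bad}\}\,dx+\Lambda_{T_{jk}}.
\]
By \eqref{eq:secure} and \eqref{eq:geometric}, we have $\E[\zeta_j\mid\F_{T_{jk}}]\le\beta k+h/(1-\beta)$ and $\sup_j\E\zeta_j^2<\infty$. The martingale strong law yields
\[
\limsup_{J\to\infty}\frac1J\sum_{j<J}\zeta_j\le\beta k+\frac{h}{1-\beta}\qquad\text{a.s.}
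\]
Since $D_t\le\sum_{j\le U_t/k}\zeta_j$, it suffices to take $k>h/((1-\beta)\varepsilon)$.
\end{proof}

\begin{theorem}[Exact growth--security frontier]
\label{thm:continuous}
Let $0<\beta<\alpha<1$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item Every $(\alpha,\beta)$-secure wealth process satisfies
\[
\limsup_{t\to\infty}\frac{\log W_t}{\log Z_t}\le\rho(\alpha,\beta)\qquad\text{a.s.}
\]
\item There is a wealth process $W^*$, with band $[m,m/\alpha]$, such that
\begin{equation}
\label{eq:feedback}
dW^*_t=(W^*_t-am_t)\,\frac{dZ_t}{Z_t},
\qquad
a=\frac{1-\sqrt{\beta/\alpha}}{1-\sqrt{\alpha\beta}}.
\end{equation}
Its Kelly fraction $1-am_t/W^*_t$ stays in $[\pi_-,\pi_+]$. It is $(\alpha,\beta)$-secure, it satisfies \eqref{eq:tail}, and $\log W^*_t/\log Z_t\to\rho(\alpha,\beta)$ a.s.
\item If $W$ is $(\alpha,\beta)$-secure and $\log W_t/\log Z_t\to\rho(\alpha,\beta)$ a.s., then $W$ obeys \eqref{eq:feedback} asymptotically. That is, with $m$ taken from the band of $W$,
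\[
\Bigl\langle\int\frac{dW}{W-am}-\int\frac{dZ}{Z}\Bigr\rangle_t=o(\langle\log Z\rangle_t)\qquad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $z=W/m\in[1,1/\alpha]$. The cushion $C=W-am$ is positive, so $Y:=\mathcal E(\int dW/C)$ is a wealth process. It\^o's formula gives $d\log C=d\log Y-a\,db/(z-a)$. Since $\log C=b+\log(z-a)$,
\[
d\log Y=d\log(z-a)+\frac{z}{z-a}\,db
=d\log(z-a)+\frac{dU}{\pi_+}-\frac{dD}{\pi_-}.
\]
Put $\kappa:=\delta/\sqrt\beta$, so that $\rho/\pi_+=u_-=1+\beta\kappa$ and $\rho/\pi_-=u_+=1+\kappa$. Because $\log W=U-D+O(1)$, we obtain the identity
\begin{equation}
\label{eq:identity}
\log W_t=\rho\log Y_t+\kappa(D_t-\beta U_t)+O(1),
\end{equation}
which holds for every wealth process.

Now let $W$ be secure and $0<\varepsilon<1-\beta$. Lemma~\ref{lem:crossing-cont} gives both $D-\beta U\le\varepsilon U+O(1)$ and $(1-\beta-\varepsilon)U\le\log W+O(1)$. Substituting in \eqref{eq:identity},
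\begin{equation}
\label{eq:WY}
\Bigl(1-\frac{\kappa\varepsilon}{1-\beta-\varepsilon}\Bigr)\log W_t\le\rho\log Y_t+O(1).
\end{equation}
The positive local martingale $Y/Z$ has almost surely bounded paths, so $\log Y\le\log Z+O(1)$. Divide by $\log Z_t$, let $t\to\infty$, and then let $\varepsilon\downarrow0$.

(b) Apply the Skorokhod map to $\log Z$ with width $\log(1/s)$, and call the result $\hat b,\hat U,\hat D$. The process $V:=e^{\hat b}/Z$ takes values in $[s,1]$. It equals $s$ on the support of $d\hat U$ and $1$ on the support of $d\hat D$, and
\begin{equation}
\label{eq:V}
dV=V(dN+d\hat b)=V\,dN+s\,d\hat U-d\hat D.
\end{equation}
Define
\[
m:=\alpha\exp(\pi_+\hat U-\pi_-\hat D),\qquad
C:=\frac{\pi_-m}{V},\qquad
W^*:=am+C,\qquad
u:=\frac{\rho W^*}{C}=\rho+\frac{\rho a}{\pi_-}V.
\]
By \eqref{eq:constants}, the ratio $W^*/m=a+\pi_-/V$ equals $1/\alpha$ when $V=s$ and $1$ when $V=1$. Hence $W_0^*=1$, and by uniqueness in the Skorokhod problem $[m,m/\alpha]$ is the band of $W^*$. The ratio $C/W^*$ lies in $[\pi_-,\pi_+]$, so $u$ lies in $[u_-,u_+]$. Also $u=u_-$ on the support of $d\hat U$, and $u=u_+$ on the support of $d\hat D$. Therefore
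\[
d\log m=\frac{\rho}{u}\,d\hat b=\frac{C}{W^*}\,d\hat b.
\]
Since $C=\pi_-me^{-\hat b}Z$,
\[
dW^*=C\,\frac{dZ}{Z}+W^*d\log m-C\,d\hat b=C\,\frac{dZ}{Z}.
\]
Thus $W^*$ is a wealth process satisfying \eqref{eq:feedback}.

For security, note that $u/(u-\rho)=W^*/(am)$, so $\chi(u)(W^*)^{-\mu}=(u-1)(am)^{-\mu}$. By \eqref{eq:V} we have $du=(u-\rho)(dN+d\hat b)$, and then \eqref{eq:quadratic} gives
\[
d\bigl[(u-1)m^{-\mu}\bigr]
=m^{-\mu}\Bigl[(u-\rho)\,dN+\frac{(u-u_-)(u-u_+)}{u}\,d\hat b\Bigr]
=m^{-\mu}(u-\rho)\,dN.
\]
So $\Phi:=(W^*)^{-\mu}\chi(u)/\chi(u_+)$ is a positive local martingale, and hence a supermartingale. As $1\le\chi(u)/\chi(u_+)\le\Gamma$, Lemma~\ref{lem:certificate} applies.

For growth, \eqref{eq:V} and \eqref{eq:slln} give $\hat D=s\hat U+o(\log Z)$. Since $\hat U-\hat D=\log Z+O(1)$, we have $\hat U\sim(1-s)^{-1}\log Z$. Consequently
\[
\frac{\log W^*_t}{\log Z_t}\to\frac{\pi_+-s\pi_-}{1-s}=\frac{(1-\beta)\pi_+}{1-s}=\rho.
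\]

(c) The hypothesis, \eqref{eq:WY}, and $\log Y\le\log Z+O(1)$ imply $\log(Y/Z)=o(\log Z)$. Write $Y/Z=\mathcal E(M)$ with $M$ a continuous local martingale. The bracket in the statement is $\langle M\rangle$. Almost surely, either $\langle M\rangle$ is bounded or $\log(Y/Z)\sim-\langle M\rangle/2$. In both cases $\langle M\rangle=o(\log Z)$, and $\langle\log Z\rangle\sim2\log Z$ by \eqref{eq:slln}.
\end{proof}

\section{Boundary regimes}
\label{sec:boundary}

Three classical strategies appear on the boundary of the region $0<\beta<\alpha<1$. At $\beta=\alpha$ we have $a=0$ and $\rho=1$. Indeed, the Kelly strategy is secure whenever $\beta\ge\alpha$, because its reciprocal wealth is a supermartingale. At $\beta=0$ we have $a=1$ and $\rho=1-\alpha$, and \eqref{eq:feedback} becomes the Grossman--Zhou rule. For fixed $\alpha$, the constant $\rho_0(\lambda)$ tends to zero as $\beta\downarrow0$, so the advantage $\rho/\rho_0$ of adaptive over fixed betting is unbounded.

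The third case is the corner $\alpha\uparrow1$ with $\beta=\alpha^\lambda$. There $\pi_\pm\to2/(1+\lambda)$, and the optimal rule becomes fractional Kelly. The next result shows that only constraints approaching this corner make a constant fraction optimal.

\begin{theorem}[When fractional Kelly is optimal]
\label{thm:profile}
In the market of \cref{sec:continuous}, let $\Theta\subset(0,1)$ and $\ell:\Theta\to(0,\infty)$ satisfy $\lambda:=\sup_\Theta\ell\in(1,\infty)$. Call a wealth process admissible if it is $(\theta,\theta^{\ell(\theta)})$-secure for every $\theta\in\Theta$. The constant Kelly fraction $2/(1+\lambda)$ is admissible and satisfies $\log W_t/\log Z_t\to\rho_0(\lambda)$ a.s. Moreover:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item If there are $\theta_j\in\Theta$ with $\theta_j\to1$ and $\ell(\theta_j)\to\lambda$, then every admissible process satisfies $\limsup_t\log W_t/\log Z_t\le\rho_0(\lambda)$ a.s.
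\item Otherwise some admissible process satisfies $\lim_t\log W_t/\log Z_t>\rho_0(\lambda)$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $dW/W=\pi\,dZ/Z$. Since $dZ/Z=-dN+d\langle N\rangle$, for $\eta>0$ we have
\[
d\log W=-\pi\,dN+\Bigl(\pi-\frac{\pi^2}{2}\Bigr)d\langle N\rangle,
\qquad
\frac{dW^{-\eta}}{W^{-\eta}}=\eta\pi\,dN-\eta\pi\Bigl(1-\frac{(1+\eta)\pi}{2}\Bigr)d\langle N\rangle.
\]
If $0\le\pi_t\le2/(1+\eta)$ for all $t$, then $W^{-\eta}$ is a supermartingale, and $W$ is $(\theta,\theta^\eta)$-secure for every $\theta$. Together with \eqref{eq:slln}, this proves the statements about the constant fraction.

In case (a), Theorem~\ref{thm:continuous}(a) gives the upper bounds $\rho(\theta_j,\theta_j^{\ell(\theta_j)})$. These tend to $\rho_0(\lambda)$ by the formula for $\delta$ in the proof of Lemma~\ref{lem:compare}.

In case (b), there are $\alpha_0<1$ and $\lambda'\in(1,\lambda)$ with $\ell\le\lambda'$ on $\Theta\cap(\alpha_0,1)$. Choose $\alpha\in(\alpha_0,1)$ so close to $1$ that the pair $(\alpha,\alpha^\lambda)$ has $\pi_+\le2/(1+\lambda')$. Let $W^*$ be the optimal process for this pair. It meets the constraints with $\theta>\alpha$ by the first paragraph, applied with $\eta=\lambda'$. It meets those with $\theta\le\alpha$ by \eqref{eq:tail}. Its relative growth rate is $\rho(\alpha,\alpha^\lambda)>\rho_0(\lambda)$.
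\end{proof}

The case $\Theta=(0,1)$ and $\ell\equiv\lambda$ is a converse to the bound of \cite{BRB}. In a continuous market, making $W^{-\lambda}$ a supermartingale loses no growth if the bound $\theta^\lambda$ is wanted at every depth $\theta$. It always loses growth if that bound is wanted at only finitely many depths.

\section{Numerical example}
\label{sec:example}

The table lists the fraction of Kelly growth that three secure strategies keep in a continuous market. The second row has the parameters used in \cite{BRB}.
\begin{center}
\begin{tabular}{cc|ccc}
$\alpha$ & $\beta$ & Grossman--Zhou, $1-\alpha$ & Fractional Kelly, $\rho_0$ & Optimal, $\rho$\\
\hline
$0.5$ & $0.1$ & $0.500$ & $0.711$ & $0.747$\\
$0.7$ & $0.1$ & $0.300$ & $0.465$ & $0.499$\\
$0.8$ & $0.05$ & $0.200$ & $0.258$ & $0.297$\\
$0.9$ & $0.01$ & $0.100$ & $0.087$ & $0.121$\\
$0.5$ & $0.001$ & $0.500$ & $0.332$ & $0.523$
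\end{tabular}
\end{center}

\begin{example}[A five percent chance of losing a fifth]
For $\alpha=0.8$ and $\beta=0.05$,
\[
a=\tfrac{15}{16},\qquad
\pi_-=\tfrac1{16},\qquad
\pi_+=\tfrac14,\qquad
\mu=19,\qquad
\rho=\tfrac{19}{64},\qquad
\lambda\approx13.43.
\]
In a continuous market the optimal investor tracks the band $[m,1.25m]$ and applies the Kelly rule to the wealth above $15m/16$. The Kelly fraction moves between $1/16$ and $1/4$, while the best secure constant fraction is about $0.139$. The adaptive rule grows about $15\%$ faster. It is also safer against deeper losses: by \eqref{eq:tail} its chance of ever halving is below $7\times10^{-6}$, against $2^{-\lambda}\approx9\times10^{-5}$ for the constant fraction.

Now take the race considered in \cite{Long}, with $p=(0.50,0.30,0.20)$ and $q=(0.45,0.35,0.30)$. Here $A_*=\{1\}$, $L_1=10/9$, and $\tau_*=10/11$. The surrogate program stakes about $0.138$ of the Kelly amount and keeps about $0.258$ of the Kelly growth rate. Theorem~\ref{thm:upper} gives
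\[
0.296\le\frac{G(0.8,0.05)}{g}\le0.348,
\]
and the calibrated strategy achieves the lower bound while backing only the first outcome.
\end{example}

\section{Conclusion}

A bound on the drawdown probability, imposed at every date, has a sharp price. The bettor can keep the fraction $(1-\alpha)(1-\beta)/(1-\sqrt{\alpha\beta})^2$ of the Kelly growth rate in every race, and no larger fraction can be guaranteed. The same number is the exact optimum in continuous markets and the limiting optimum in races with small edges. Attaining it requires no outcomes beyond the Kelly prefix, but in these two settings it does require bets that respond to past gains and losses.

For a fixed race with a substantial edge, our results bound the optimal secure growth rate without determining it. They also do not show that an exact optimizer for such a race has the Kelly support. These questions, and the corresponding problem for other CRRA utilities, are not settled here.

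\end{document}
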